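# A multilevel projection algorithm for variational inequalities with a dual contraction in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods for quasimonotone and nonmonotone variational inequalities usually assume that the dual (Minty) problem has a solution. We replace this point by a *dual contraction*: a possibly set-valued contraction $\phi$ of the feasible set such that $\langle T(y),y-\phi(y)\rangle\ge0$ for every feasible $y$. Dual solutions correspond to constant maps. For every continuous operator that admits a dual contraction on a closed convex subset of a reflexive Banach space, our algorithm stops at a solution or converges strongly to one. It needs no monotonicity and no knowledge of $\phi$ or its constant. If the norm is uniformly convex of power type and the operator is Lipschitz, the best residual decays at a dimension-free polynomial rate. In Hilbert spaces the result covers $L$-Lipschitz problems satisfying the weak Minty condition with parameter $\rho<1/L$. In infinite-dimensional Hilbert spaces, no deterministic method using finitely many operator values per step converges to a solution for all such problems with $\rho=1/L$.

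**MSC:** 47J20; 65K15; 90C33

**Keywords:** Variational inequalities; Banach spaces; Projection algorithm; Minty condition; Strong convergence

## 1 Introduction

Throughout, $\mathbb B\ne\{0\}$ is a real reflexive Banach space with norm $\|\cdot\|$, and $\|\cdot\|_*$ is the norm of its dual $\mathbb B^*$. The set $C\subset\mathbb B$ is nonempty, closed and convex, and $T:C\to\mathbb B^*$ is continuous for the norm topologies. The problem $VI(T,C)$ asks for $x^*\in C$ with

$$\langle T(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in C.\tag{1}$$

We write $S$ for its solution set and put

$$H(y)=\{v\in C:\langle T(y),v-y\rangle\le0\},\qquad S_D=\bigcap_{y\in C}H(y).$$

The points of $S_D$ are the dual, or Minty, solutions. By continuity they belong to $S$. The operator is quasimonotone if $\langle T(x),y-x\rangle>0$ implies $\langle T(y),y-x\rangle\ge0$.

The double projection method of Solodov and Svaiter [1] finds a point $y$ by a line search and projects the iterate onto $H(y)$. Zheng [2] formulated it in Banach spaces, using a strongly convex Bregman function with further regularity properties. The main theorem of that paper, [2, Theorem 4.3], asserts strong convergence when $T$ is quasimonotone and uniformly continuous on bounded sets and $S_D\ne\emptyset$. This assertion fails already in the plane (Example 2.2), so an improvement has to change the algorithm.

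Several methods do converge when $S_D\neq\emptyset$. In finite dimensions, Ye and He [3] and Burachik and Díaz Millán [4] dispense with monotonicity by retaining earlier cuts. Strong convergence without monotonicity in Hilbert spaces is proved in [5–7] under joint weak continuity assumptions. For problem (1), [7, Theorem 3] requires $T$ to map weakly convergent sequences to strongly convergent ones. Liu and Yang [8] prove weak convergence for quasimonotone Lipschitz operators under assumptions that include sequential weak continuity. Residual rates are given in [9].

The best known relaxation of $S_D\ne\emptyset$ is the weak Minty condition of Diakonikolas, Daskalakis and Jordan [10]. In a Hilbert space it asks for a point $z$ and a number $\rho\ge0$ with

$$\langle u,y-z\rangle\ge-\rho\|u\|^2\quad\text{for all }y\in C,\ u\in T(y)+N_C(y),\tag{2}$$

where $N_C$ is the normal cone. For $L$-Lipschitz operators on Euclidean spaces, Pethick et al. [11] treat $\rho L<1/2$, and Alacaoglu, Kim and Wright [12] obtain residual bounds for $\rho L<1$.

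In this paper the sets $H(y)$ need not have a common point. We ask only that they contain the values of some contraction, which is unknown to the algorithm. The results are as follows.

- Under this condition, our algorithm stops at a solution or converges strongly to one (Theorem 4.3). Compared with [2], this removes quasimonotonicity and the Bregman function, replaces uniform continuity by continuity, and strictly weakens $S_D\neq\emptyset$.
- For norms that are uniformly convex of power type, we bound the best residual in terms of the modulus of continuity of $T$, independently of the dimension (Theorem 4.4).
- In Hilbert spaces we obtain strong convergence under (2) for $L$-Lipschitz operators with $\rho L<1$ (Corollary 4.1). In infinite dimensions this range cannot be enlarged by any deterministic method that uses finitely many values of $T$ per step (Theorem 4.5).

Our condition also covers operators that violate (2) for every $\rho$. The price is that the algorithm stores several levels of cuts and may use more than two projections per iteration.

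Some ingredients have precedents. Comparing $y$ with $\phi(y)$ is the idea behind $\Phi$-regret [13] and expected variational inequalities [14]. Monotonicity relative to a second operator is used in [15], where that operator is known and enters the iteration. Our line search is of Khobotov's type [16], and projecting a fixed point onto decreasing sets is the shrinking projection technique [17]. To our knowledge, convergence under an unknown dual contraction is new, as is the passing of cuts between levels that yields it.

## 2 Preliminaries

We write $B(x,\delta)$ for a closed ball and set $\operatorname{dist}(x,\emptyset)=\infty$. For $f\in\mathbb B^*$ with $\|f\|_*=1$, $x\in\mathbb B$ and $h\in\mathbb R$, let

$$E(f,x,h)=\{v\in\mathbb B:\langle f,x-v\rangle\ge h\}.$$

Every point of this half-space is at distance at least $h$ from $x$.

**Definition 2.1** Let $0\le q<1$. A map $\Phi$ from $C$ to the nonempty subsets of $C$ is a *dual $q$-contraction* for $VI(T,C)$ if

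- (D1) $\Phi(y)\subset H(y)$ for all $y\in C$;
- (D2) $\operatorname{dist}(u,\Phi(y))\le q\|x-y\|$ for all $x,y\in C$ and $u\in\Phi(x)$.

A *dual contraction* is a dual $q$-contraction for some $q<1$.

*Remark 2.1* Condition (D2) is Nadler's contraction condition [18], without boundedness or closedness of the values. A single-valued contraction $\phi:C\to C$ qualifies exactly when $\langle T(y),y-\phi(y)\rangle\ge0$ on $C$.

A dual $0$-contraction exists if and only if $S_D\ne\emptyset$. Indeed, if $S_D\neq\emptyset$, take $\Phi\equiv S_D$. Conversely, $q=0$ gives $\Phi(x)\subset\overline{\Phi(y)}\subset H(y)$ for every $y$.

**Example 2.1** In (a)–(c), $C=\mathbb B$ is a Hilbert space.

(a) Suppose that $\langle T(y),G(y)\rangle\ge0$ for all $y$, where $G$ is $\ell$-Lipschitz and $\mu$-strongly monotone. Then $I-\mu\ell^{-2}G$ is a dual contraction with $q=(1-\mu^2/\ell^2)^{1/2}$.

(b) Let $Q$ be a linear isometry with $Q^*=-Q$, and let $T(y)=\min\{1,\|y\|\}(Qy-y)$. Then (a) applies with $G=I+Q$. On the other hand, adding (2) at $y$ and at $-y$ gives $\|y\|^3\le2\rho\|y\|^4$ for $\|y\|\le1$. Thus (2) fails for every $z$ and $\rho$. In particular, $S_D=\emptyset$.

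(c) Let $T(y)=a(y)A(y-z)$, where $a>0$ is continuous and $A$ is a bounded linear operator with no spectrum in $(-\infty,0]$. Since $S=\{z\}$, a dual solution exists only if $A$ is monotone. A dual contraction always exists. The principal square root $V$ of $A$ has its spectrum in the open right half-plane, so $W=\int_0^\infty e^{-tV^*}e^{-tV}dt$ satisfies $WV+V^*W=I$. For $G_0=(V^*)^{-1}W$ this gives

$$\langle G_0u,u\rangle=\tfrac12\|V^{-1}u\|^2,\qquad\langle Au,G_0u\rangle=\tfrac12\|u\|^2 .$$

Hence (a) applies with $G(y)=G_0(y-z)$. For matrices, compare [19].

(d) Let $C=C_1\times\dots\times C_l$ lie in an $\ell^2$-sum of reflexive spaces. Suppose that $\sum_i\lambda_i\langle T_i(y),y_i-z_i\rangle\ge0$ on $C$, for some $z\in C$ and unknown weights $\lambda_i\in(0,1]$. Then $\phi_i(y)=(1-\lambda_i)y_i+\lambda_iz_i$ defines a dual contraction. Similarly, let $T$ collect the partial gradients of a game in which each cost is convex in the player's own variable. By the gradient inequality, a contractive best-response map is then a dual contraction.

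**Lemma 2.1** *Let $\Phi$ satisfy (D2). If $\Phi(y)\subset E(f,x,h)$, then $\Phi(y')\subset E(f,x,h-q\|y-y'\|)$ for all $y'\in C$.*

*Proof* For $u\in\Phi(y')$ and $v\in\Phi(y)$ we have $\langle f,x-u\rangle\ge h-\|u-v\|$. Take the supremum of the right side over $v$ and use (D2). □

**Lemma 2.2** *If $K$ is convex and $\operatorname{dist}(x,K)\ge h>0$, then $K\subset E(f,x,h)$ for some $f$ with $\|f\|_*=1$.*

*Proof* If $K$ is empty, any unit $f$ will do. Otherwise, separate $K$ from the open ball of radius $h$ about $x$. □

By Troyanski's theorem [20], every reflexive space has an equivalent locally uniformly convex norm $\|\cdot\|_\circ$. This means that $\|u_i\|_\circ\to\|u\|_\circ$ and $\|u_i+u\|_\circ\to2\|u\|_\circ$ imply $u_i\to u$. We fix such a norm, and take $\|\cdot\|_\circ=\|\cdot\|$ if the given norm has this property. For a nonempty closed convex set $A$, let $P_A(c)$ be its unique $\|\cdot\|_\circ$-nearest point to $c$. Balls, distances and (D2) always refer to the original norm.

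**Lemma 2.3** *If $A_0\supset A_1\supset\cdots$ are nonempty, bounded, closed and convex, then $P_{A_i}(c)$ converges strongly.*

*Proof* By weak compactness $A=\bigcap_iA_i$ is nonempty. Put $v_i=P_{A_i}(c)$ and $v=P_A(c)$. The numbers $\|v_i-c\|_\circ$ are nondecreasing and at most $\|v-c\|_\circ$. Weak cluster points of $(v_i)$ lie in $A$, so these numbers tend to $\|v-c\|_\circ$. Since $(v_i+v)/2\in A_i$,

$$\|v_i-c\|_\circ\le\|\tfrac12(v_i+v)-c\|_\circ\le\|v-c\|_\circ .$$

Local uniform convexity gives $v_i\to v$. □

For $x\in C$ and $\tau>0$, choose

$$y(x,\tau)\in\operatorname*{argmin}_{y\in C}\Big\{\langle T(x),y\rangle+\frac1{2\tau}\|y-x\|^2\Big\}.$$

A minimizer exists by reflexivity. In a Hilbert space it is $P_C(x-\tau T(x))$.

**Lemma 2.4** *Let $y=y(x,\tau)$ and $r=\|y-x\|$. Then*

$$\langle T(x),v-y\rangle\ge\frac r\tau\,(r-\|v-x\|)\quad\text{for all }v\in C.\tag{3}$$

*Moreover:*

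1. *$r\le\tau\|T(x)\|_*$, and $r=0$ if and only if $x\in S$;*
2. *if $\tau'>\tau$ and $r'=\|y(x,\tau')-x\|$, then $r\le r'\le r\tau'/\tau$.*

*Proof* Comparing $y$ with $y+s(v-y)$ for $0<s<1$ gives

$$0\le s\langle T(x),v-y\rangle+\frac1{2\tau}\Big[\big((1-s)r+s\|v-x\|\big)^2-r^2\Big].$$

Divide by $s$ and let $s\to0$ to obtain (3).

With $v=x$, (3) reads $r^2/\tau\le\langle T(x),x-y\rangle$. This bounds $r$ and shows that $r=0$ when $x\in S$. If $r=0$, then (3) says that $x\in S$.

Finally, write (3) for each of $\tau,\tau'$ with $v$ equal to the other minimizer, and add. The result is $(r/\tau-r'/\tau')(r-r')\le0$. Both factors would be positive if $r'<r$, and both would be negative if $r'>r\tau'/\tau$. □

We close this section by showing why the algorithm of [2] cannot be kept.

**Example 2.2** Let $C=\mathbb R^2$, let $Q$ be rotation by a right angle, and put

$$T(x)=\tfrac14Q\big(x-P_{B(0,1)}(x)\big).$$

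This operator is $\frac14$-Lipschitz. Since $T(x)$ is a nonnegative multiple of $Qx$, it is quasimonotone and $0\in S_D$.

Run [2, Algorithm 3.1] with $g=\frac12\|\cdot\|^2$, $\sigma=\frac12$ and $\|x^0\|>1$. Its line search accepts the unit step. Put $u_k=1-1/\|x^k\|$ and $t_k=u_k/4$. As long as $u_k>0$,

$$y^k=x^k-t_kQx^k,\qquad x^{k+1}=\frac{y^k}{1+t_k^2},\qquad 1-u_{k+1}=(1-u_k)\sqrt{1+u_k^2/16}.$$

Hence $u_k(1-u_k/32)\le u_{k+1}<u_k$. All $u_k$ are therefore positive, and the recursion forces $u_k\to0$. The lower bound then implies $\sum u_k=\infty$. The iterates turn in a fixed direction through the angles $\arctan t_k$, which tend to zero and have infinite sum. Every point of the unit circle is thus a cluster point.

## 3 Algorithm and feasibility analysis

The algorithm maintains points $c_j\in C$ and closed convex sets $K_j\subset C$ for $j\ge0$. The set $K_j$ encloses the unknown set $\Phi(c_j)$, and $c_{j+1}$ is the current guess for a point of it. When a guess is refuted, Lemma 2.1 turns the refutation into a cut at the preceding level. Only the levels up to an index $n_k$ need to be stored, because $c_j=x^k$ and $K_j=C$ for $j\ge n_k$.

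**Algorithm 3.1** Choose $x^0\in C$, $0\le q<\beta<1$, $R>0$ and $\gamma\in(0,1)$. Put $\sigma=(1-\beta)/2$ and $\delta_j=\beta^jR$. Set $k=n_0=0$, and $c_j=x^0$, $K_j=C$ for all $j$.

*Step 1.* If $y(x^k,1)=x^k$, stop. Otherwise let $\tau_k$ be the largest $\tau\in\{1,\gamma,\gamma^2,\dots\}$ for which

$$\tau\|T(y(x^k,\tau))-T(x^k)\|_*\le\sigma\|y(x^k,\tau)-x^k\|.\tag{4}$$

Put $y^k=y(x^k,\tau_k)$ and $r_k=\|y^k-x^k\|$.

*Step 2.* Choose a unit $f$ with $H(y^k)\subset E(f,x^k,\beta r_k)$. Let $m$ be the least integer with $m\ge n_k$ and $\delta_m<(\beta-q)r_k$. Set

$$K_m:=C\cap E\big(f,x^k,(\beta-q)r_k\big).$$

*Step 3.* While $\operatorname{dist}(c_m,K_m)>\delta_m$, do the following. If $m=0$, end the run and report *failure*. Otherwise choose a unit $f$ with $K_m\subset E(f,c_m,\delta_m)$, set

$$K_{m-1}:=K_{m-1}\cap E\big(f,c_m,(\beta-q)\delta_{m-1}\big),\tag{5}$$

and decrease $m$ by one.

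*Step 4.* Put $m_k=m$, $n_{k+1}=m+1$ and

$$x^{k+1}=P_{K_m\cap B(c_m,\delta_m)}(c_m).$$

Set $c_j:=x^{k+1}$ and $K_j:=C$ for all $j>m$. Increase $k$ by one and go to Step 1.

By Lemma 2.4, the algorithm stops in Step 1 exactly when $x^k\in S$. The next two lemmas justify Steps 1 and 2.

**Lemma 3.1** *For each $\bar x\in C\setminus S$ there are a neighborhood $U$ of $\bar x$ in $C$ and $\eta>0$ such that, whenever $x^k\in U$, the line search terminates with $r_k\ge\eta$.*

*Proof* There are $w\in C$, numbers $b,M>0$ and a neighborhood $U_0$ of $\bar x$ in $C$ on which

$$\langle T(x),x-w\rangle\ge b,\qquad\|T(x)\|_*\le M,\qquad\|w-x\|\le M.$$

Let $x\in U_0$, $0<\tau\le1$, $y=y(x,\tau)$ and $r=\|y-x\|$. By (3),

$$b\le\langle T(x),x-y\rangle+\langle T(x),y-w\rangle\le Mr+Mr/\tau\le2Mr/\tau .$$

Thus $r/\tau\ge b':=b/(2M)$.

Choose $d>0$ with $\|T(v)-T(\bar x)\|_*\le\sigma b'/2$ on $C\cap B(\bar x,2d)$. Fix a trial value $\bar\tau=\gamma^l\le d/M$ and put $U=U_0\cap B(\bar x,d)$. For $x\in U$ and $\tau=\bar\tau$, Lemma 2.4 gives $r\le d$. Therefore $\|T(y)-T(x)\|_*\le\sigma b'\le\sigma r/\bar\tau$, which is (4). Hence $\tau_k\ge\bar\tau$ and $r_k\ge b'\bar\tau$. □

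We measure the accuracy of a point $y\in C$ by

$$\operatorname{res}(y)=\inf\{\varepsilon\ge0:\langle T(y),v-y\rangle\ge-\varepsilon\|v-y\|\text{ for all }v\in C\}.$$

This residual vanishes exactly on $S$, and it equals $\|T(y)\|_*$ when $C=\mathbb B$.

**Lemma 3.2** *After the line search, $\operatorname{dist}(x^k,H(y^k))\ge\beta r_k>0$ and $\operatorname{res}(y^k)\le2r_k/\tau_k$.*

*Proof* We have $r_k>0$ because $x^k\notin S$. By (3) and (4), every $v\in C$ satisfies

$$\langle T(y^k),v-y^k\rangle\ge\frac{r_k}{\tau_k}\big(r_k-\|v-x^k\|-\sigma\|v-y^k\|\big).\tag{6}$$

If $v\in H(y^k)$, the bracket is nonpositive. Since $\|v-y^k\|\le\|v-x^k\|+r_k$, this yields

$$\|v-x^k\|\ge\frac{1-\sigma}{1+\sigma}\,r_k\ge(1-2\sigma)r_k=\beta r_k .$$

For arbitrary $v\in C$ the bracket is at least $-(1+\sigma)\|v-y^k\|$, which bounds the residual. □

Lemma 2.2 now supplies the functionals in Steps 2 and 3. The loop in Step 3 is finite because $m$ decreases. If it ends without failure, then $\operatorname{dist}(c_m,K_m)\le\delta_m$. This distance is attained, so Step 4 is well defined.

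**Lemma 3.3** *At the start of every iteration,*

$$c_{j+1}=P_{K_j\cap B(c_j,\delta_j)}(c_j)\quad\text{for all }j\ge0.\tag{7}$$

*If $\Phi$ is a dual $q$-contraction, then $\Phi(c_j)\subset K_j$ for all $j$ throughout the run. If in addition $R\ge\operatorname{dist}(x^0,\Phi(x^0))$, the run does not fail.*

*Proof* Relation (7) holds initially. After Step 4 it holds for $j<m$ because its terms have not changed, for $j=m$ by construction, and for $j>m$ because $c_{j+1}=c_j\in C=K_j$.

The inclusions are trivial whenever $K_j$ is set equal to $C$. In Step 2, (D1) gives $\Phi(y^k)\subset E(f,x^k,\beta r_k)$. Since $c_m=x^k$ and $\|x^k-y^k\|=r_k$, Lemma 2.1 shows that $\Phi(c_m)$ lies in the new $K_m$.

In Step 3 we have $\Phi(c_m)\subset K_m\subset E(f,c_m,\delta_m)$, and $\|c_m-c_{m-1}\|\le\delta_{m-1}$ by (7). Lemma 2.1 gives

$$\Phi(c_{m-1})\subset E(f,c_m,\delta_m-q\delta_{m-1})=E\big(f,c_m,(\beta-q)\delta_{m-1}\big).$$

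So (5) preserves the inclusions.

Finally, $c_0=x^0$ at all times. Hence $\operatorname{dist}(c_0,K_0)\le\operatorname{dist}(x^0,\Phi(x^0))\le R=\delta_0$, which excludes failure. □

Restarts remove the need to know $q$ and $R$.

**Algorithm 3.2** Fix $x^0\in C$ and $\gamma\in(0,1)$. For $s=1,2,\dots$, run Algorithm 3.1 from $x^0$ with

$$q=1-2^{-s},\qquad\beta=1-2^{-s-1},\qquad R=2^s,$$

passing to the next $s$ only on failure. The iterates are those of the successive runs, listed in order.

*Remark 3.1* In a Hilbert space, Step 2 can use the unit vector in the direction $x^k-P_{H(y^k)}(x^k)$. Steps 1 and 2 then use the two kinds of projection found in [1, 2]. Steps 3 and 4 require no values of $T$, and each $K_j$ is the intersection of $C$ with finitely many half-spaces.

## 4 The convergence of the algorithm

We write $c_j^k$ and $K_j^k$ for the data at the start of iteration $k$. The first two theorems use only the standing assumptions and do not require a dual contraction.

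**Theorem 4.1** *Every completed iteration $k$ of Algorithm 3.1 has the following properties.*

(i) *It leaves $c_j$ unchanged for $j\le m_k$ and $K_j$ unchanged for $j<m_k$. For $j=m_k$,*
$$K_j^{k+1}\subset K_j^k,\qquad\|c_{j+1}^{k+1}-c_{j+1}^k\|\ge(\beta-q)\delta_j .$$

(ii) *$\|x^k-c_j^k\|\le\delta_j/(1-\beta)$ for all $j$.*

(iii) *If $M\ge n_k$ is an integer and $(\beta-q)r_k>\delta_M$, then $n_{k+1}\le M$.*

*Moreover, if the run is infinite, then $m_k\to\infty$.*

*Proof* After Step 2 we have $\operatorname{dist}(c_m,K_m)\ge(\beta-q)r_k>\delta_m$. The loop in Step 3 is therefore executed at least once.

(i) The assertions about unchanged data are read off from the algorithm. For $j=m_k$, the last execution of (5) intersects $K_j^k$ with $E(f,c_{j+1}^k,(\beta-q)\delta_j)$. The new point $c_{j+1}^{k+1}$ lies in this half-space, which gives the inequality.

(ii) By (7), $\|c_{i+1}^k-c_i^k\|\le\delta_i$, and $c_i^k=x^k$ for large $i$. Sum over $i\ge j$.

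(iii) Step 2 selects an index at most $M$, and Step 3 lowers it at least once. Thus $n_{k+1}=m_k+1\le M$.

Now suppose that the run is infinite and $j=\liminf m_k<\infty$. For large $k$ we have $m_k\ge j$, so by (i) the point $c_j^k$ is constant and the sets $K_j^k$ decrease. By (7) and Lemma 2.3, $c_{j+1}^k$ converges strongly. But $m_k=j$ infinitely often, and each such iteration moves this point by at least $(\beta-q)\delta_j$. This contradiction proves $m_k\to\infty$. □

**Theorem 4.2** *Every infinite run of Algorithm 3.1 converges strongly to a point of $S$.*

*Proof* Fix $j$. Since $m_k\to\infty$, the point $c_j^k$ is eventually constant. Theorem 4.1(ii) then gives $\|x^k-x^l\|\le2\delta_j/(1-\beta)$ for all large $k,l$. As $\delta_j\to0$, the sequence is Cauchy and has a limit $\bar x\in C$.

Since $n_k\to\infty$, there are infinitely many $k$ with $n_{k+1}>n_k$. For these $k$, Theorem 4.1(iii) with $M=n_k$ shows that $(\beta-q)r_k\le\delta_{n_k}$. Thus $\liminf r_k=0$. If $\bar x\notin S$, Lemma 3.1 would bound $r_k$ away from zero for large $k$. Hence $\bar x\in S$. □

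We come to the main result.

**Theorem 4.3** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $\mathbb B$, and let $T:C\to\mathbb B^*$ be continuous. Suppose that $VI(T,C)$ admits a dual contraction, as it does when $S_D\ne\emptyset$. Then $S\neq\emptyset$. For every $x^0\in C$, Algorithm 3.2 restarts finitely often, and it either stops at a solution or generates a sequence converging strongly to a solution.*

*Proof* Let $\Phi$ be a dual $q_0$-contraction. Choose $s$ with

$$1-2^{-s}\ge q_0,\qquad2^s\ge\operatorname{dist}(x^0,\Phi(x^0)).$$

By Lemma 3.3, run $s$ cannot fail if it is reached. So some run with index at most $s$ does not fail. That run either stops in Step 1, at a solution, or is infinite. In the second case Theorem 4.2 applies, whether or not the parameters of the run match $\Phi$. □

For a rate, assume that there are $p\ge2$ and $\kappa\in(0,1]$ with

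$$\Big\|\frac{u+v}2\Big\|^p\le\frac{\|u\|^p+\|v\|^p}2-\frac\kappa2\|u-v\|^p\quad\text{for all }u,v\in\mathbb B.\tag{8}$$

This holds in Hilbert spaces with $p=2$, and in $L^s$, $1<s<\infty$, with $p=\max\{2,s\}$; see [21]. Under (8) we have $\|\cdot\|_\circ=\|\cdot\|$. Put

$$\omega(t)=\sup\Big\{\|T(x)-T(y)\|_*:\ x,y\in C,\ \|x-x^0\|\le\frac R{1-\beta},\ \|y-x\|\le t\Big\}.$$

**Theorem 4.4** *Assume (8), and define*

$$N=1+\Big\lfloor\frac1{\kappa(\beta-q)^p}\Big\rfloor,\qquad\alpha=\frac{\log(1/\beta)}{\log N},\qquad\varepsilon_k=\frac{R\,k^{-\alpha}}{\beta(\beta-q)} .$$

*If Algorithm 3.1 completes $k\ge1$ iterations, then*

$$\min_{i<k}\operatorname{res}(y^i)\le2\max\Big\{\varepsilon_k,\ \frac{\omega(\varepsilon_k/\gamma)}{\sigma\gamma}\Big\}.$$

*If $T$ is $L$-Lipschitz, the right side is at most $2\max\{1,L/(\sigma\gamma^2)\}\,\varepsilon_k$.*

*Proof* If $v=P_A(c)$ and $v'\in A$, then $(v+v')/2\in A$, and (8) gives

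$$\|v'-c\|^p\ge\|v-c\|^p+\kappa\|v'-v\|^p.\tag{9}$$

By (7), the integers

$$\nu_j^i=\Big\lfloor\frac{\|c_{j+1}^i-c_j^i\|^p}{\kappa(\beta-q)^p\delta_j^p}\Big\rfloor$$

lie in $\{0,\dots,N-1\}$. By (7), (9) and Theorem 4.1(i), iteration $i$ leaves $\nu_j$ unchanged for $j<m_i$ and raises $\nu_{m_i}$ by at least one.

Let $M=\lfloor\log_Nk\rfloor$, and suppose that $(\beta-q)r_i>\delta_M$ for all $i<k$. Theorem 4.1(iii) and induction give $m_i<M$ for all $i<k$. The vector $(\nu_0,\dots,\nu_{M-1})$ then increases lexicographically $k\ge N^M$ times, although it has only $N^M$ possible values. This is impossible, so for some $i<k$,

$$r_i\le\frac{R\beta^M}{\beta-q}\le\varepsilon_k .$$

If $\tau_i=1$, Lemma 3.2 gives $\operatorname{res}(y^i)\le2\varepsilon_k$. Otherwise $\tau'=\tau_i/\gamma$ violates (4). By Lemma 2.4, the corresponding distance $r'$ lies in $[r_i,r_i/\gamma]$. Also $\|x^i-x^0\|\le R/(1-\beta)$ by Theorem 4.1(ii). Therefore

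$$\omega(\varepsilon_k/\gamma)\ge\|T(y(x^i,\tau'))-T(x^i)\|_*>\frac{\sigma r'}{\tau'}\ge\frac{\sigma\gamma r_i}{\tau_i},$$

and Lemma 3.2 gives the bound. The last assertion follows from $\omega(t)\le Lt$. □

*Remark 4.1* The theorem applies in particular to the last run of Algorithm 3.2. For $L$-Lipschitz $T$, every $\tau$ with $\tau L\le\sigma$ satisfies (4), so the number of evaluations per iteration is bounded. For $q=0$, the exponent $\alpha$ tends to $1/p$ as $\beta\to0$. It deteriorates as $q\to1$, and we do not claim to improve the residual rate of [12] in the special case (2).

We next treat (2) by means of Robinson's normal map [22].

**Corollary 4.1** *Let $\mathbb B$ be a Hilbert space, and let $T$ be $L$-Lipschitz and satisfy (2) with $\rho L<1$. Choose $t>0$ with $t\ge\rho$ and $tL<1$, and put*

$$\widetilde T(x)=T(P_Cx)+t^{-1}(x-P_Cx).$$

*Then Algorithm 3.2, applied to $VI(\widetilde T,\mathbb B)$, stops at or converges strongly to a point $\bar x$ with $P_C\bar x\in S$. If $C=\mathbb B$, then $\widetilde T=T$ and no constant needs to be known.*

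*Proof* The map $\phi(x)=z-tT(P_Cx)$ is a contraction with constant $tL$. With $y=P_Cx$ and $u=\widetilde T(x)$, we have $u\in T(y)+N_C(y)$ and $x-\phi(x)=y-z+tu$. By (2),

$$\langle\widetilde T(x),x-\phi(x)\rangle\ge(t-\rho)\|u\|^2\ge0 .$$

Theorem 4.3 therefore yields a zero $\bar x$ of $\widetilde T$. This means that $0\in T(P_C\bar x)+N_C(P_C\bar x)$. □

At $\rho L=1$ the map $\phi$ is only nonexpansive. We show that no method can cover this case.

A *deterministic method* starts from a given $x^0$ and performs a sequence of actions, each determined by the values of $T$ seen so far. An action either evaluates $T$ at one point or announces the next iterate. Only finitely many evaluations occur between consecutive iterates, and a method that stops is regarded as repeating its last iterate. Computation and memory are unrestricted.

**Theorem 4.5** *Let $C=\mathbb B$ be an infinite-dimensional Hilbert space. Let $\mathcal W$ be the class of quasimonotone $1$-Lipschitz operators that satisfy (2) with $\rho=1$ for some $z\in S$. No deterministic method converges, even weakly, to a solution for every $T\in\mathcal W$.*

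*Proof* We build a resisting oracle in the sense of [23]. Fix orthonormal vectors $e,u$. We grow two chains of points $b_i^+$ and $b_i^-$, starting from $b_0^\pm=\pm u$. At any stage put

$$\psi(x)=\inf\max\{2^{-i},\|x-b_i^\pm\|\},\qquad T(x)=\psi(x)e,$$

where the infimum runs over the points of both chains constructed so far.

To extend a chain with last point $b_i$, append $b_{i+1}=b_i+2^{-i}w$. Here $w$ is a unit vector orthogonal to $e$, to $u$, to $b_i$ and to the finitely many points evaluated so far. Each such point $x$ satisfies

$$\|x-b_{i+1}\|^2=\|x-b_i\|^2+4^{-i}\ge\max\{2^{-i},\|x-b_i\|\}^2 .$$

Thus an extension changes no earlier answer.

Run the method, answering each evaluation with the current $T$. After every action, extend the minus chain if the latest iterate satisfies $\langle x^k,u\rangle\ge0$, and extend the plus chain otherwise. From now on, let $\psi$ and $T$ be defined by the completed chains. All answers agree with this $T$, so the run is the run of the method on $T$.

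At least one chain is infinite, and every infinite chain converges. The function $\psi$ is nonnegative and $1$-Lipschitz, and its zeros are exactly the limits of the infinite chains. These zeros form $S$. The operator is quasimonotone because its values are nonnegative multiples of $e$. All chain points are orthogonal to $e$, so $\psi(y)\ge|\langle e,y\rangle|$, and every $z\in S$ satisfies

$$\langle T(y),y-z\rangle=\psi(y)\langle e,y\rangle\ge-\|T(y)\|^2 .$$

Hence $T\in\mathcal W$.

Suppose that $x^k$ converges weakly to some $z\in S$. Since $\langle b_i^\pm,u\rangle=\pm1$, we have $\langle z,u\rangle=\pm1$. If the sign is positive, then $\langle x^k,u\rangle>0$ for large $k$, so the plus chain is finite. The only zero of $\psi$ is then the limit of the minus chain, whose inner product with $u$ is $-1$. This is a contradiction. The negative sign is excluded in the same way. □

## 5 Conclusion

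Strong convergence of a projection method does not require the cuts $H(y)$ to share a point. For a continuous operator on a closed convex subset of a reflexive Banach space, it is enough that they contain the values of an unknown contraction. With a different algorithm, this establishes the conclusion sought in [2] under weaker assumptions on the space, the operator and the dual problem. For Lipschitz weak Minty problems in infinite-dimensional Hilbert spaces, it gives the exact range $\rho L<1$ in which a deterministic method can guarantee convergence. We do not know the best exponent in Theorem 4.4 for $q>0$.
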